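\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}[1]{\mathsf{#1}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Outlying eigenvalues and GMRES convergence of ideal augmented Lagrangian preconditioners for the Stokes fictitious domain problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ideal augmented Lagrangian preconditioner of Benzi, Feder, Heltai and Mugnaioni for Stokes flow with a closed immersed boundary that divides the domain into $J+1$ parts. We assume fine meshes, a stable velocity--pressure pair with a suitable Fortin operator, and a small local ratio of background to immersed mesh size. We prove that, besides the known zero eigenvalue, exactly $J$ eigenvalues vanish or tend to zero, while all others are uniformly bounded below. For Taylor--Hood elements on Cartesian grids, with a piecewise smooth boundary and mesh sizes comparable to $h$, these outliers are of exact order $h$. The mesh-independent lower bound stated for this preconditioner is therefore false. Nevertheless, in the same setting, we prove that unrestarted GMRES reduces the residual in the natural norm at a mesh-independent geometric rate, for every body force and every boundary datum. Finally, under the general assumptions, a correction of rank at most $J$ bounds all non-zero eigenvalues uniformly away from zero. In the Cartesian setting the correction is explicit.

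\medskip
\noindent\textbf{Keywords:} Preconditioning; Augmented Lagrangian; GMRES; Fictitious domain method; Non-matching meshes.
\end{abstract}

\section{Introduction}

Fictitious domain methods~\cite{GG,BG} work on a simple background mesh and impose the conditions on an immersed boundary $\Gamma$ through a Lagrange multiplier, which has a mesh of its own. This simplifies meshing but makes the linear algebra harder. For Stokes flow one has to solve the double saddle point system
\begin{equation}\label{eq:system}
\begin{bmatrix}\M A&\M B^T&\M C^T\\ \M B&0&0\\ \M C&0&0\end{bmatrix}
\begin{bmatrix}\M u\\ \M p\\ \lambda\end{bmatrix}
=\begin{bmatrix}\M f\\0\\ \M g\end{bmatrix},
\end{equation}
where $\M A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $\M B\in\mathbb R^{m\times n}$ is the negative divergence, and $\M C\in\mathbb R^{l\times n}$ couples the two meshes.

Building on~\cite{BO06}, Benzi, Feder, Heltai and Mugnaioni~\cite{BFHM} proposed a block triangular augmented Lagrangian (AL) preconditioner for~\eqref{eq:system} and observed low, mesh-independent iteration counts. Their main result~\cite[Theorem~4]{BFHM} states that the non-zero eigenvalues of the preconditioned matrix are bounded away from zero uniformly in both mesh sizes. It assumes a quasi-uniform immersed mesh and a small ratio of background to immersed mesh size. The approach has since been extended to interface problems~\cite{BFHM2} and to an abstract framework~\cite{BFHM3}, in which a uniform inf-sup condition is a hypothesis. These analyses concern eigenvalues, which do not determine the convergence of GMRES~\cite{GPS}. As pointed out in~\cite{Feder}, a convergence proof requires a separate argument. For the Oseen problem without an immersed boundary, such a proof was obtained from the field of values in~\cite{BO11}.

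A closed immersed boundary causes a further difficulty. A divergence-free field has no net flux through $\Gamma$, so the normal vector, used as a multiplier, annihilates every such field. This fact is classical in the theory of hydrodynamic potentials~\cite{Lad}. It contradicts the inf-sup condition~\cite[Proposition~3]{BFHM}, whose discrete version is used to prove~\cite[Theorem~4]{BFHM}. It does not by itself decide that theorem, because discretely divergence-free fields can leak through $\Gamma$ (see, e.g.,~\cite{Corti}). The answer depends on the size of the leak.

In this paper we find this size and prove convergence of GMRES. Let $\Gamma$ divide the background domain into $J+1$ parts, and let $h$ be the immersed mesh size. Our general assumptions are fine meshes, a Fortin operator with a trace estimate, and a small local mesh ratio. They allow graded immersed meshes. By the \emph{balanced Cartesian case} we mean $\mathcal Q_2$-$\mathcal Q_1$ elements on a Cartesian grid, a piecewise smooth $\Gamma$, and cells and facets all of size comparable to $h$. The results are the following.
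\begin{itemize}
\item Besides the zero eigenvalue due to the constant pressure, exactly $J$ eigenvalues are $O(h)$. All others have a mesh-independent lower bound. In the balanced Cartesian case the $J$ outliers are positive and of exact order $h$, which disproves~\cite[Theorem~4]{BFHM} (Theorem~\ref{thm:spec} and Corollary~\ref{cor:false}).
\item With the \emph{unmodified} preconditioner, the GMRES residual still decays at a mesh-independent geometric rate. In general the bound involves the initial residual and the norm of the discrete velocity. In the balanced Cartesian case it is a relative residual bound, valid for all $\M f$ and $\M g$ (Theorem~\ref{thm:gmres}).
\item A correction of rank at most $J$ gives the uniform eigenvalue bound under the general assumptions. In the balanced Cartesian case it suffices to add $J$ explicit rank-one terms to the inverse pressure mass matrix (Theorem~\ref{thm:corr}).
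\end{itemize}
All three theorems concern algebraic augmentation and the ideal preconditioner, whose blocks are inverted exactly. GMRES is not restarted.

Section~\ref{sec:problem} fixes the notation and assumptions. Section~\ref{sec:spec} contains the spectral analysis, Section~\ref{sec:gmres} the convergence proof, and Section~\ref{sec:corr} the corrected preconditioner. Conclusions are drawn in Section~\ref{sec:concl}, and two auxiliary lemmas are proved in the appendices.

\section{Stokes fictitious domain problem and notation}\label{sec:problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polytope, and let $\omega\Subset\Omega$ be a non-empty open set with Lipschitz boundary $\Gamma$. We consider
\[
-\Delta u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega\setminus\Gamma,\qquad u=g\ \text{ on }\Gamma,\qquad u=0\ \text{ on }\partial\Omega .
\]
The velocity space is $V=[H^1_0(\Omega)]^d$ with norm $|v|_1=\|\nabla v\|_0$. We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ products on $\Omega$ and $\Gamma$, with norms $\|\cdot\|_0$ and $\|\cdot\|_{0,\Gamma}$, and set
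\[
b(v;q,\mu)=-(q,\dv v)+\langle\mu,v\rangle,\qquad
\|\mu\|_*=\sup_{v\in V}\frac{\langle\mu,v\rangle}{|v|_1}.
\]
The norm $\|\cdot\|_*$ is equivalent to that of $[H^{-1/2}(\Gamma)]^d$.

Let $\omega_0,\dots,\omega_J$ be the connected components of $\Omega\setminus\Gamma$. A single closed curve or surface gives $J=1$. Let $\chi_j$ be the indicator function of $\omega_j$, and let $\n_j$ be its outer unit normal on $\Gamma\cap\partial\omega_j$, extended by zero to the rest of $\Gamma$. For $c=\sum_jc_j\chi_j$ put $\n(c)=\sum_jc_j\n_j$. Then $\n(1)=0$, and the divergence theorem gives
\begin{equation}\label{eq:kernel}
b(v;c,\n(c))=0\qquad\forall v\in V .
\end{equation}
For $q\in L^2(\Omega)$, we denote by $\bar q$ the function that equals the mean of $q$ on each $\omega_j$.

\subsection{Finite element discretization and mesh assumptions}

Let $\Omega_h$ be a shape-regular mesh of $\Omega$ with largest cell diameter $h_\Omega$. Let $V_h\subset V$ and $Q_h\subset L^2(\Omega)$ be finite element spaces on it, where $Q_h$ contains the continuous $\mathcal Q_1$ functions or the piecewise constants.

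As in~\cite{BFHM}, the immersed mesh $\Gamma_h$ is an exact partition of $\Gamma$. Its facets are $K=F_K([0,1]^{d-1})$, with diameters $h_K$, and $h=\max_Kh_K$. We take it conforming and shape-regular: the maps $h_K^{-1}F_K$ are uniformly bi-Lipschitz, neighboring facets have comparable diameters, and $F_K([\frac14,\frac34]^{d-1})$ is separated from the other facets by a fixed multiple of $h_K$. The multiplier space $\Lambda_h$ is the space of mapped $[\mathcal Q_1]^d$ functions, either continuous or discontinuous, with its nodal basis. We use the norm
\[
\|\mu\|_h^2=\sum_Kh_K\|\mu\|_{0,K}^2 .
\]
The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend on $\Omega$, $\Gamma$ and the constants in the assumptions. They do not depend on the mesh sizes, on their ratio, or on the parameters $\gamma,\delta$ introduced below.

\begin{itemize}
\item[(A1)] For each facet $K$ there is a number $s_K$, at least as large as the diameter of every cell meeting $K$, and there is a linear map $\Pi:V\to V_h$ such that, for all $v\in V$ and $q\in Q_h$,
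\[
(q,\dv(v-\Pi v))=0,\qquad |\Pi v|_1^2+\sum_Ks_K^{-1}\|v-\Pi v\|_{0,K}^2\lesssim|v|_1^2 .
\]
\item[(A2)] The local mesh ratio $\kappa=\max_Ks_K/h_K$ and the mesh size $h$ are sufficiently small. The thresholds depend only on the same quantities as the hidden constants.
\end{itemize}
We write $s=\max_Ks_K$, so that $s\le\kappa h\le h$. The next lemma, proved in Appendix~\ref{app:fortin}, shows that (A1) covers the usual discretizations.

\begin{lemma}\label{lem:fortin}
Assumption (A1) holds in each of the following cases.
\begin{itemize}
\item[(a)] $\Omega$ is convex, $(V_h,Q_h)$ is any uniformly inf-sup stable pair with first-order approximation properties, and $s_K=h_\Omega$.
\item[(b)] $(V_h,Q_h)$ is the Taylor--Hood pair $\mathcal Q_2$-$\mathcal Q_1$ on a conforming mesh of parallelograms or parallelepipeds, each with a vertex inside $\Omega$, and $s_K$ is the largest diameter of a cell meeting $K$.
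\end{itemize}
\end{lemma}

The following assumption is used only where it is mentioned.
\begin{itemize}
\item[(TH)] The pair is $\mathcal Q_2$-$\mathcal Q_1$ and $\Gamma_h$ is quasi-uniform. Each connected component of $\Gamma$ contains a point $x_*$ with a fixed ball around it in which $\Gamma$ is $C^1$ and the mesh is Cartesian along $\Gamma$. That is, there is a grid of cubes of side $\ell\simeq s$, with fixed axis directions and arbitrary origin, such that every cube in the ball that meets $\Gamma$, or shares a face with a cube meeting $\Gamma$, is a cell of $\Omega_h$.
\end{itemize}
No alignment between $\Gamma$ and the grid is required.

We need two standard approximation facts. First, let $\chi_{j,h}\in Q_h$ be the nodal interpolant (or the cellwise mean) of $\chi_j$. It takes values in $[0,1]$ and differs from $\chi_j$ only within distance $O(s)$ of $\Gamma$. Hence
\begin{equation}\label{eq:chi}
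\|\chi_j-\chi_{j,h}\|_0\lesssim s^{1/2}.
\end{equation}
Second, the $L^2(\Gamma)$ projection $P_h$ onto $\Lambda_h$ satisfies $\|v-P_hv\|_{0,\Gamma}\lesssim h^{1/2}|v|_1$ for $v\in V$. By duality, and by the density of traces in $[L^2(\Gamma)]^d$,
\begin{equation}\label{eq:normal}
\|\n_j-P_h\n_j\|_*\lesssim h^{1/2},\qquad
\eta_h:=\max_j\|\n_j-P_h\n_j\|_{0,\Gamma}\to0\quad\text{as }h\to0 .
\end{equation}

\subsection{Augmented Lagrangian preconditioner}

We identify finite element functions with their coefficient vectors. The matrices in~\eqref{eq:system} represent $(\nabla u,\nabla v)$, $-(q,\dv v)$ and $\langle\mu,v\rangle$, and the vectors $\M f,\M g$ represent $(f,v)$ and $\langle\mu,g\rangle$. Given $\gamma,\delta>0$ and SPD matrices $\M Q,\M W$, put
\[
\M D=\begin{bmatrix}\M B\\ \M C\end{bmatrix},\qquad
\M N=\begin{bmatrix}\gamma^{-1}\M Q&0\\0&\delta^{-1}\M W\end{bmatrix},\qquad
\M A_{\M N}=\M A+\M D^T\M N^{-1}\M D,\qquad \nu=\min\{\gamma,\delta\}.
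\]
The augmented matrix and the preconditioner of~\cite{BFHM} are
\begin{equation}\label{eq:AP}
\mathcal A_{\M N}=\begin{bmatrix}\M A_{\M N}&\M D^T\\ \M D&0\end{bmatrix},\qquad
\mathcal P_{\M N}=\begin{bmatrix}\M A_{\M N}&\M D^T\\0&-\M N\end{bmatrix}.
\end{equation}
With $\hat{\M g}=(0;\M g)$, system~\eqref{eq:system} is equivalent to the system with matrix $\mathcal A_{\M N}$ and right-hand side $(\M f+\M D^T\M N^{-1}\hat{\M g};\hat{\M g})$. Throughout, the weights are assumed to satisfy
\begin{equation}\label{eq:weights}
q^T\M Qq\simeq\|q\|_0^2,\qquad \mu^T\M W\mu\lesssim\|\mu\|_h^2 .
\end{equation}
This includes the choice $\M Q=\M M_p$, $\M W=\M M_\lambda^2$ of~\cite{BFHM}, where $\M M_p$ and $\M M_\lambda$ are the mass matrices. Indeed, for the nodal basis $\{\psi_i\}$ of $\Lambda_h$,
\begin{equation}\label{eq:M2}
\mu^T\M M_\lambda^2\mu=\sum_i\langle\mu,\psi_i\rangle^2\lesssim\sum_Kh_K^{d-1}\|\mu\|_{0,K}^2\le h^{d-2}\|\mu\|_h^2 .
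\end{equation}

\section{Spectral analysis}\label{sec:spec}

Let $\M S=\M D\M A^{-1}\M D^T$, and let
\[
0=\sigma_0\le\sigma_1\le\dots\le\sigma_{m+l-1}
\]
be the eigenvalues of $\M S\M x=\sigma\M N\M x$. The eigenvalue $\sigma_0$ belongs to the constant pressure. We begin with an algebraic fact, valid for every SPD matrix $\M N$. The eigenvalue formula is the usual one for AL preconditioners~\cite{BO06}.

\begin{proposition}\label{prop:alg}
Let $\mathcal H=\operatorname{diag}(\M A_{\M N},\M N)$ and $\M E=\M N^{-1/2}\M D\M A_{\M N}^{-1/2}$. Then
\begin{equation}\label{eq:T}
\mathcal T:=\mathcal H^{-1/2}\mathcal A_{\M N}\mathcal P_{\M N}^{-1}\mathcal H^{1/2}
=\begin{bmatrix}\M I&0\\ \M E&\M E\M E^T\end{bmatrix}.
\end{equation}
The eigenvalues of $\M E\M E^T$ are $\lambda_i=\sigma_i/(1+\sigma_i)$. Those of $\mathcal P_{\M N}^{-1}\mathcal A_{\M N}$ are the $\lambda_i$ together with $1$, repeated $n$ times.
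\end{proposition}

\begin{proof}
Block multiplication gives
\[
\mathcal A_{\M N}=\begin{bmatrix}\M I&0\\ \M D\M A_{\M N}^{-1}&\M D\M A_{\M N}^{-1}\M D^T\M N^{-1}\end{bmatrix}\mathcal P_{\M N},
\]
which is~\eqref{eq:T}. With $\M X=\M N^{-1/2}\M D\M A^{-1/2}$ we have $\M A_{\M N}=\M A^{1/2}(\M I+\M X^T\M X)\M A^{1/2}$. Therefore
\[
\M E\M E^T=\M X(\M I+\M X^T\M X)^{-1}\M X^T=\M X\M X^T(\M I+\M X\M X^T)^{-1},
\]
and $\M X\M X^T=\M N^{-1/2}\M S\M N^{-1/2}$.
\end{proof}

\subsection{Inf-sup estimates modulo pressure jumps}

For $\M x=(q,\mu)\in Q_h\times\Lambda_h$ define
\[
R(q,\mu)=\sup_{v\in V_h}\frac{b(v;q,\mu)}{|v|_1}=(\M x^T\M S\M x)^{1/2},\qquad
\Theta(q,\mu)=\|q-\bar q\|_0+\|\mu-\n(\bar q)\|_* .
\]
Let $R_\infty(q,\mu)$ be the same supremum taken over $V$. None of $R$, $R_\infty$, $\Theta$ changes when a constant is added to $q$. We use the following inverse estimate, proved in Appendix~\ref{app:inv}.

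\begin{lemma}\label{lem:inv}
For all $\mu\in\Lambda_h$ and $\xi\in[L^2(\Gamma)]^d$, we have $\|\mu\|_h\lesssim\|\mu-\xi\|_*+\|\xi\|_h$.
\end{lemma}

The next lemma uses the small mesh ratio in the manner of Babu\v{s}ka~\cite{Bab}, while keeping track of the kernel~\eqref{eq:kernel}.

\begin{lemma}\label{lem:key}
Assume (A1) and (A2). For all $(q,\mu)\in Q_h\times\Lambda_h$ we have $R\le R_\infty\simeq\Theta$, and
\begin{align}
\Theta&\lesssim R+(\kappa h)^{1/2}\|\bar q\|_0,\label{eq:key1}\\
\|q-\bar q\|_0+\|\mu\|_h&\lesssim R+h^{1/2}\|\bar q\|_0.\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:kernel}, $b(v;q,\mu)=b(v;q-\bar q,\mu-\n(\bar q))$. This gives $R_\infty\lesssim\Theta$ and
\[
\|\mu-\n(\bar q)\|_*\lesssim R_\infty+\|q-\bar q\|_0 .
\]
Fields in $[H^1_0(\omega_j)]^d$ vanish on $\Gamma$. The inf-sup condition for the divergence on each Lipschitz domain $\omega_j$~\cite{GR} therefore gives $\|q-\bar q\|_0\lesssim R_\infty$. Hence $R_\infty\simeq\Theta$.

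By (A1), $b(v;q,\mu)=b(\Pi v;q,\mu)+\langle\mu,v-\Pi v\rangle$ for $v\in V$, so
\[
R_\infty\lesssim R+\Big(\sum_Ks_K\|\mu\|_{0,K}^2\Big)^{1/2}\le R+\kappa^{1/2}\|\mu\|_h .
\]
Lemma~\ref{lem:inv} with $\xi=\n(\bar q)$ gives
\begin{equation}\label{eq:muh}
\|\mu\|_h\lesssim\Theta+h^{1/2}\|\bar q\|_0 .
\end{equation}
Thus $\Theta\lesssim R+\kappa^{1/2}\Theta+(\kappa h)^{1/2}\|\bar q\|_0$. For small $\kappa$ the middle term is absorbed, which proves~\eqref{eq:key1}. Then~\eqref{eq:key2} follows from~\eqref{eq:key1} and~\eqref{eq:muh}.
\end{proof}

To control $\bar q$, we construct discretely divergence-free velocities with a large flux through $\Gamma$. The construction works for every slope and position of $\Gamma$ relative to the grid.

\begin{lemma}\label{lem:leak}
Assume (TH), with $s$ small. For each connected component $\Gamma'$ of $\Gamma$, with unit normal $\n$, there is $w\in V_h$ vanishing on $\Gamma\setminus\Gamma'$ such that
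\[
\M Bw=0,\qquad \Big|\int_{\Gamma'}w\cdot\n\Big|\gtrsim1,\qquad \|w\|_{L^\infty}\le1,\qquad |w|_1\lesssim s^{-1/2}.
\]
\end{lemma}

\begin{proof}
Take coordinates $x=(x_1,x')$ in which the grid has vertices $\ell\mathbb Z^d$ and the normal at $x_*$ has a non-zero first component. Near $x_*$, $\Gamma$ is a $C^1$ graph $x_1=G(x')$. Let $\alpha\in\mathbb R^{d-1}$ be the gradient of $G$ at $x_*'$.

\emph{Step 1: local fields.} Define
\[
\varphi(t)=(1-|t|)(1-3|t|)\ \text{ on }[-1,1],\qquad
\beta(y)=\prod_{i=1}^{d-1}y_i(1-y_i)\ \text{ on }[0,1]^{d-1},
\]
both extended by zero. For $j\in\mathbb Z$ and $k\in\mathbb Z^{d-1}$ let
\[
w_{jk}(x)=\varphi(x_1/\ell-j)\,\beta(x'/\ell-k)\,e_1 .
\]
This field is continuous and supported on two adjacent cubes. If they lie in the ball of (TH) and one of them meets $\Gamma$, both are cells, and $w_{jk}\in V_h$. For $q\in Q_h$, the derivative $\partial_1q$ is independent of $x_1$ on each cube, while $\int_0^1\varphi=\int_{-1}^0\varphi=0$. Hence $-(q,\dv w_{jk})=(\nabla q,w_{jk})=0$. The flux of $w_{jk}$ through the graph is
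\begin{equation}\label{eq:flux}
\ell^{d-1}\int\varphi\big(G(\ell k+\ell y)/\ell-j\big)\,\beta(y)\,dy .
\end{equation}

\emph{Step 2: flat interfaces.} Let $\Phi(t)=\int\varphi(t+\alpha\cdot y)\beta(y)\,dy$, and let $\mathcal G$ be the group $\mathbb Z+\alpha\cdot\mathbb Z^{d-1}$. We claim that $\Phi$ does not vanish identically on any coset $t+\mathcal G$.

Let $\alpha_-$ and $\alpha_+$ be the minimum and maximum of $\alpha\cdot y$ on $[0,1]^{d-1}$. We have $\varphi\le0$ for $|t|\ge\frac13$, with strict inequality for $\frac13<|t|<1$. Therefore
\begin{equation}\label{eq:neg}
\Phi<0\quad\text{on}\quad(\tfrac13-\alpha_-,\,1-\alpha_-)\ \cup\ (-1-\alpha_+,\,-\tfrac13-\alpha_+).
\end{equation}
If $\mathcal G\ne\mathbb Z$, then $\mathcal G$ is dense or is a lattice of spacing at most $\frac12$. Every coset then meets these intervals, which have length $\frac23$.

If $\mathcal G=\mathbb Z$, then all $\alpha_i$ and $\alpha_\pm$ are integers. Modulo $1$ the intervals in~\eqref{eq:neg} are $(\frac13,1)$ and $(0,\frac23)$, so only the coset $\mathbb Z$ remains. The periodic function $\sum_j\varphi(t+j)$ equals $1-6t+6t^2$ on $[0,1]$, and its Fourier series is $\sum_{r\ne0}3(\pi r)^{-2}e^{2\pi\mathrm irt}$. Consequently
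\[
\sum_{j\in\mathbb Z}\Phi(j)=\sum_{r\ne0}\frac3{\pi^2r^2}\prod_{i=1}^{d-1}\int_0^1y(1-y)e^{2\pi\mathrm ir\alpha_iy}\,dy .
\]
The last integral is $1/6$ if $\alpha_i=0$ and $-1/(2\pi^2r^2\alpha_i^2)$ otherwise. All terms of the series are thus non-zero and have the same sign. This proves the claim.

Since $\Phi$ is continuous and $\mathbb R/\mathbb Z$ is compact, there are $c_0>0$ and $k_*\in\mathbb N$, depending only on $\alpha$, such that
\begin{equation}\label{eq:compact}
\max\big\{|\Phi(t+\alpha\cdot k'-j)|:\ j\in\mathbb Z,\ k'\in\mathbb Z^{d-1},\ |k'|_\infty\le k_*\big\}\ge c_0\qquad\forall t\in\mathbb R .
\end{equation}

\emph{Step 3: summation.} Given $\theta>0$, fix a small cube $U'$ around $x_*'$, of mesh-independent size, on which $|\nabla G-\alpha|\le\theta$. For small $\ell$ it contains $\simeq\ell^{1-d}$ disjoint blocks of base cells $\ell(k+[0,1]^{d-1})$, where $k=k^0+k'$ and $|k'|_\infty\le k_*$. In such a block put $t=G(\ell k^0)/\ell$. For $y\in[0,1]^{d-1}$,
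\[
|G(\ell k+\ell y)/\ell-t-\alpha\cdot(k'+y)|\le2\theta(k_*+1).
\]
Since $\varphi$ is Lipschitz, we can fix $\theta$ so that the integral in~\eqref{eq:flux} differs from $\Phi(t+\alpha\cdot k'-j)$ by at most $c_0/2$. By~\eqref{eq:compact}, each block then contains an index $k$ for which some $w_{jk}$ has flux of modulus at least $c_0\ell^{d-1}/2$. The support of this field meets the graph. For small $\ell$ it meets no other part of $\Gamma$, and $w_{jk}\in V_h$ by Step~1.

Choose one such field per block, and let $w$ be their sum, with signs that make all fluxes positive. The supports have disjoint interiors. The total flux is therefore $\gtrsim1$, while $\|w\|_{L^\infty}\le1$ and $|w|_1^2\lesssim\ell^{1-d}\ell^{d-2}\simeq s^{-1}$.
\end{proof}

We can now state the estimate that replaces the combined inf-sup condition of~\cite{BFHM}.

\begin{proposition}\label{prop:jump}
Assume (A1), (A2) and (TH). For all $(q,\mu)\in Q_h\times\Lambda_h$ we have $R\simeq R_\infty\simeq\Theta$, and
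\begin{equation}\label{eq:jump}
s^{1/2}\|\bar q\|_0\lesssim R(q,\mu)\qquad\text{if }\bar q=0\text{ on }\omega_0 .
\end{equation}
\end{proposition}

\begin{proof}
After subtracting a constant, we may assume $\bar q=0$ on $\omega_0$. Put $\xi=\n(\bar q)-P_h\n(\bar q)$, so that $\|\xi\|_{0,\Gamma}\lesssim\eta_h\|\bar q\|_0$. Apply Lemma~\ref{lem:inv} to $\mu-P_h\n(\bar q)\in\Lambda_h$ and this $\xi$. By quasi-uniformity and~\eqref{eq:key1},
\begin{equation}\label{eq:L2}
\|\mu-\n(\bar q)\|_{0,\Gamma}\lesssim h^{-1/2}\Theta+\eta_h\|\bar q\|_0
\lesssim h^{-1/2}R+(\kappa^{1/2}+\eta_h)\|\bar q\|_0 .
\end{equation}
Each component $\Gamma'$ of $\Gamma$ separates two subdomains $\omega_i$ and $\omega_j$, and $\n(\bar q)=(\bar q_i-\bar q_j)\n_i$ on $\Gamma'$. Take $w$ from Lemma~\ref{lem:leak}. Since $\M Bw=0$, we have $\langle\mu,w\rangle=b(w;q,\mu)$. Hence
\[
|\bar q_i-\bar q_j|\lesssim|\langle\n(\bar q),w\rangle|
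\le|b(w;q,\mu)|+|\langle\mu-\n(\bar q),w\rangle|
\lesssim s^{-1/2}R+\|\mu-\n(\bar q)\|_{0,\Gamma}.
\]
Because $\Omega$ is connected and $\bar q_0=0$, these jumps control $\|\bar q\|_0$. With~\eqref{eq:L2} and $s\le h$ we obtain
\[
\|\bar q\|_0\lesssim s^{-1/2}R+(\kappa^{1/2}+\eta_h)\|\bar q\|_0 .
\]
By (A2) and~\eqref{eq:normal} the last term is absorbed, which proves~\eqref{eq:jump}. Quasi-uniformity gives $\kappa h\lesssim s$. Thus~\eqref{eq:key1} and~\eqref{eq:jump} yield $\Theta\lesssim R$.
\end{proof}

\subsection{Mesh dependence of the eigenvalues}

Define
\[
\varepsilon_h=s+\max_j\min_{\xi\in\Lambda_h}\|\n_j-\xi\|_*^2 .
\]
By~\eqref{eq:normal}, $s\le\varepsilon_h\lesssim h$. For flat facets and discontinuous multipliers, $\varepsilon_h=s$.

\begin{theorem}\label{thm:spec}
Assume (A1) and (A2). There is a constant $c_1\in(0,1]$, independent of the meshes and of $\gamma,\delta$, such that the eigenvalues $\lambda_i=\sigma_i/(1+\sigma_i)$ of $\mathcal P_{\M N}^{-1}\mathcal A_{\M N}$ satisfy the following.
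\begin{itemize}
\item[(i)] For all $i\ge J+1$, \ $\lambda_i\ge a:=\dfrac{c_1\nu}{1+c_1\nu}$.
\item[(ii)] $\sigma_1\le\dots\le\sigma_J\lesssim\gamma\varepsilon_h\lesssim\gamma h$.
\item[(iii)] If (TH) also holds, then $\sigma_1\gtrsim\nu s$ and $\sigma_J\gtrsim\nu\varepsilon_h$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply the Courant--Fischer theorem to the quotient $R(q,\mu)^2/\M x^T\M N\M x$. By~\eqref{eq:weights},
\begin{equation}\label{eq:Nnorm}
\gamma^{-1}\|q\|_0^2\lesssim\M x^T\M N\M x\lesssim\nu^{-1}\big(\|q\|_0^2+\|\mu\|_h^2\big).
\end{equation}

(i) The space $X_0=\{(q,\mu):\bar q=0\}$ has codimension at most $J+1$. By~\eqref{eq:key2} and~\eqref{eq:Nnorm}, there is $c_1\in(0,1]$ such that
\begin{equation}\label{eq:bulk}
\M x^T\M S\M x\ge c_1\nu\,\M x^T\M N\M x\qquad\forall\M x\in X_0 .
\end{equation}
Hence $\sigma_{J+1}\ge c_1\nu$.

(ii) Let $\xi_j\in\Lambda_h$ be closest to $\n_j$ in $\|\cdot\|_*$. For $c\in\mathbb R^{J+1}$ put $(q,\mu)=\sum_jc_j(\chi_{j,h},\xi_j)$. By~\eqref{eq:kernel} and~\eqref{eq:chi}, $R(q,\mu)^2\lesssim\varepsilon_h|c|^2$. For small $s$, \eqref{eq:chi} also gives $\|q\|_0\gtrsim|c|$. These pairs therefore form a space of dimension $J+1$, on which the quotient is $\lesssim\gamma\varepsilon_h$.

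(iii) By~\eqref{eq:key2} and~\eqref{eq:Nnorm}, every $\M x$ satisfies
\begin{equation}\label{eq:Nall}
\nu\,\M x^T\M N\M x\lesssim R^2+\|\bar q\|_0^2 .
\end{equation}
On the hyperplane where $\bar q=0$ on $\omega_0$, the right-hand side is $\lesssim R^2/s$ by~\eqref{eq:jump}. Hence $\sigma_1\gtrsim\nu s$.

Next let $j$ attain the maximum in the definition of $\varepsilon_h$. The pairs with $\bar q=t\chi_j$ for some $t\in\mathbb R$ form a space of codimension at most $J$. On this space Proposition~\ref{prop:jump} gives $st^2\lesssim R^2$ (subtract a constant from $q$ if $j=0$). It also gives
\[
|t|\min_{\xi\in\Lambda_h}\|\n_j-\xi\|_*\le\|\mu-t\n_j\|_*\le\Theta\lesssim R .
\]
Thus $\varepsilon_ht^2\lesssim R^2$, and~\eqref{eq:Nall} yields $\sigma_J\gtrsim\nu\varepsilon_h$.
\end{proof}

In particular, under (TH), for a single closed boundary and fixed $\gamma,\delta$, the smallest positive eigenvalue has exact order $\varepsilon_h$ at every admissible mesh ratio.

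\begin{corollary}\label{cor:false}
Let $\Omega$ be a square or cube with a uniform grid, and let $\Gamma$ be a closed polygon or polyhedral surface with a quasi-uniform mesh. Use $\mathcal Q_2$-$\mathcal Q_1$ elements, $\M Q=\M M_p$ and $\M W=\M M_\lambda^2$. Fix $\gamma$, $\delta$ and any sufficiently small ratio $h_\Omega/h$. As $h\to0$, the zero eigenvalue of $\mathcal P_{\M N}^{-1}\mathcal A_{\M N}$ is simple, and the smallest positive eigenvalue lies between two positive multiples of $h$.
\end{corollary}

\begin{proof}
Assumption (A1) holds with $s=h_\Omega$ by Lemma~\ref{lem:fortin}(a), and (TH) is clear. Apply Theorem~\ref{thm:spec}(ii) and (iii).
\end{proof}

These discretizations satisfy the hypotheses of~\cite[Theorem~4]{BFHM}, so that theorem does not hold as stated. The corresponding bound in~\cite{BFHM} for the Poisson problem involves no pressure and is not affected.

\begin{remark}[Three dimensions]
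If $d=3$ and $\M W=\M M_\lambda^2$, then by~\eqref{eq:M2} the matrix $\M W/h$ also satisfies~\eqref{eq:weights}. Replacing $(\M W,\delta)$ by $(\M W/h,\delta/h)$ leaves $\M N$ unchanged, so our bounds hold with $\nu=\min\{\gamma,\delta/h\}$. This does not remove the outliers, since (ii) is independent of $\delta$.
\end{remark}

\section{Mesh-independent convergence of GMRES}\label{sec:gmres}

We consider right-preconditioned GMRES with zero initial guess, in the norm $\|\M r\|_{\mathcal H^{-1}}=(\M r^T\mathcal H^{-1}\M r)^{1/2}$. The $k$-th residual $\M r_k$ minimizes this norm among the vectors $p(\mathcal A_{\M N}\mathcal P_{\M N}^{-1})\M r_0$, where $p$ is a polynomial with $\deg p\le k$ and $p(0)=1$. The Euclidean norm is treated in Remark~\ref{rem:euclid}.

The standard treatment of an outlier places a root of $p$ on it~\cite{AL}; see also~\cite{OS} for outliers in saddle point systems. For an eigenvalue of order $h$ this adds $O(\log(1/h))$ steps to the bound. We avoid this loss by showing that, after one step, the residual component belonging to $\lambda_i$ carries a factor $\lambda_i^{1/2}$. This acts like a source condition for an ill-posed problem~\cite{Hanke}: outliers that are small compared with the tolerance need no root.

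When~\eqref{eq:system} is solvable, define
\[
L=\min\{|w|_1:\ w\in V_h,\ \M Bw=0,\ \M Cw=\M g\}.
\]
The discrete velocity $u_h$ is admissible here, so $L\le|u_h|_1$.

\begin{theorem}\label{thm:gmres}
Assume (A1) and (A2). Let $a$ be as in Theorem~\ref{thm:spec}, and set $\rho=(1-\sqrt a)/(1+\sqrt a)$. If~\eqref{eq:system} is solvable, then for all $k\ge J+1$
\begin{equation}\label{eq:gmres}
\|\M r_k\|_{\mathcal H^{-1}}\le\big(2\rho^{\,k-J-1}\big)^{\frac1{2J+1}}\big(\|\M r_0\|_{\mathcal H^{-1}}+L\big).
\end{equation}
If (TH) also holds, then~\eqref{eq:system} is solvable for all $\M f$ and $\M g$, and:
\begin{itemize}
\item[(a)] $L\lesssim|u|_1$ whenever $g$ is the trace of a divergence-free field $u\in V$;
\item[(b)] $L\lesssim(h/(\delta s))^{1/2}\|\M r_0\|_{\mathcal H^{-1}}$ for all $\M f$ and $\M g$.
\end{itemize}
In particular, if (TH) holds and $h/s$ is bounded, the number of steps needed to reduce the residual by a given factor is bounded independently of the meshes and of the data.
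\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a scalar problem.} Write $\mathcal H^{-1/2}\M r_0=(\M y_1;\M y_2)$, and let $w$ attain the minimum $L$. Then $\M y_2=\M N^{-1/2}\M Dw=\M E\M A_{\M N}^{1/2}w$. We have $\M I-\M E^T\M E=\M A_{\M N}^{-1/2}\M A\M A_{\M N}^{-1/2}$, so~\eqref{eq:T} gives
\[
(\M I-\mathcal T)(\M y_1;\M y_2)=(0;\M E\M y),\qquad \M y=\M A_{\M N}^{-1/2}\M Aw-\M y_1 .
\]
Since $\M A_{\M N}^{-1}\preceq\M A^{-1}$, it follows that $\|\M y\|_2\le L+\|\M r_0\|_{\mathcal H^{-1}}$. For $p(t)=(1-t)\psi(t)$ we get
\[
p(\mathcal T)(\M y_1;\M y_2)=(0;\psi(\M E\M E^T)\M E\M y).
\]
By the singular value decomposition of $\M E$, every polynomial $\psi$ with $\deg\psi\le k-1$ and $\psi(0)=1$ therefore satisfies
\begin{equation}\label{eq:scalar}
\|\M r_k\|_{\mathcal H^{-1}}\le\max_i\lambda_i^{1/2}|\psi(\lambda_i)|\,\big(\|\M r_0\|_{\mathcal H^{-1}}+L\big).
\end{equation}

\emph{Step 2: choice of the polynomial.} Put $r=k-J-1$ and $\tau=(2\rho^r)^{2/(2J+1)}$. We must bound the maximum in~\eqref{eq:scalar} by $\tau^{1/2}$. If $\tau\ge1$, take $\psi=1$. Otherwise let $T_r$ be the Chebyshev polynomial of degree $r$ and set
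\[
\psi_r(t)=T_r\Big(\frac{1+a-2t}{1-a}\Big)\Big/T_r\Big(\frac{1+a}{1-a}\Big),\qquad
\psi(t)=\psi_r(t)\prod_{\tau<\lambda_j<a}\Big(1-\frac t{\lambda_j}\Big).
\]
Recall that $0\le\psi_r\le1$ on $[0,a]$ and $|\psi_r|\le2\rho^r$ on $[a,1]$. By Theorem~\ref{thm:spec}(i) the product has at most $J$ factors, so $\deg\psi\le k-1$. There are three cases.
\begin{itemize}
\item If $\lambda_i<a$ and $\lambda_i\le\tau$, all factors of $\psi(\lambda_i)$ lie in $[0,1]$. Hence $\lambda_i^{1/2}|\psi(\lambda_i)|\le\tau^{1/2}$.
\item If $\tau<\lambda_i<a$, then $\psi(\lambda_i)=0$.
\item If $a\le\lambda_i<1$, then $|\psi(\lambda_i)|\le2\rho^r\tau^{-J}=\tau^{1/2}$.
\end{itemize}
This proves~\eqref{eq:gmres}.

\emph{Step 3: bounds for $L$.} Under (TH) we have $\sigma_1>0$, so $\ker\M D^T$ is spanned by the pair $(1,0)$. This pair is orthogonal to $(0;\M g)$, and hence~\eqref{eq:system} is solvable. By duality,
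\[
L=\sup\big\{\mu^T\M g/R(q,\mu):\ R(q,\mu)\ne0\big\}.
\]
In case (a), $\mu^T\M g=b(u;q,\mu)\le R_\infty|u|_1\lesssim R\,|u|_1$ by Proposition~\ref{prop:jump}.

For (b), normalize $q$ so that $\bar q=0$ on $\omega_0$. Then~\eqref{eq:key2} and~\eqref{eq:jump} give $\|\mu\|_h\lesssim(h/s)^{1/2}R$. Also $\delta\,\M g^T\M W^{-1}\M g\le\|\M r_0\|_{\mathcal H^{-1}}^2$. Therefore
\[
\mu^T\M g\le(\mu^T\M W\mu)^{1/2}(\M g^T\M W^{-1}\M g)^{1/2}\lesssim\Big(\frac h{\delta s}\Big)^{1/2}R\,\|\M r_0\|_{\mathcal H^{-1}} .\qedhere
\]
\end{proof}

\begin{remark}[Euclidean norm]\label{rem:euclid}
The trial residual in Step~1 has a zero velocity block. Hence GMRES in the Euclidean norm satisfies~\eqref{eq:gmres} with $\|\M r_k\|_2$ on the left and an additional factor $\|\M N\|_2^{1/2}$ on the right. In the setting of Corollary~\ref{cor:false}, with nodal bases and fixed $f\in[L^2(\Omega)]^d$ and $g\in[L^2(\Gamma)]^d$, scaling gives $\|\M N\|_2=O(h^d)$ and $\|\M r_0\|_{\mathcal H^{-1}}=O(h^{-(d-1)/2})$. Thus $\|\M r_k\|_2=O(h^{1/2}\rho^{k/(2J+1)})$ for $k\ge J+1$. An absolute tolerance, as used in the experiments of~\cite{BFHM}, is therefore reached in a bounded number of steps.
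\end{remark}

\section{Spectral analysis of a corrected preconditioner}\label{sec:corr}

We now remove the outliers. In both matrices of~\eqref{eq:AP}, and in the right-hand side, we replace $\M N$ by $\M N_*$, where
\begin{equation}\label{eq:Nstar}
\M N_*^{-1}=\M N^{-1}+\gamma\,\M Z\M Z^T .
\end{equation}
The solutions of~\eqref{eq:system} do not change. Correcting a preconditioner with subdomain indicators is a familiar idea from deflation~\cite{Nic,VSM}. Here the correction also enters the augmentation. We consider two choices of $\M Z$.

\begin{itemize}
\item \emph{General choice.} By~\eqref{eq:bulk}, $\M S$ is positive definite on $X_0$. Hence $\mathbb R^{m+l}=X_0\oplus X_1$, where $X_1=\{\M x:\M y^T\M S\M x=0\ \forall\M y\in X_0\}$. This space contains $\ker\M S\ne\{0\}$ and has dimension at most $J+1$. Let the columns of $\M Z$ be a basis of a complement of $\ker\M S$ in $X_1$, normalized by $\M Z^T\M S\M Z=\M I$. There are at most $J$ columns. They are obtained from $J$ solves with $\M S$ restricted to $X_0$.
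\item \emph{Explicit choice.} Let $\M z_j$ be the coefficient vector of $\chi_{j,h}$, and give $\M Z$ the columns $h^{-1/2}(\M z_j;0)$ for $j=1,\dots,J$. This amounts to the substitution
\[
\M Q^{-1}\ \longrightarrow\ \M Q^{-1}+h^{-1}\sum_{j=1}^J\M z_j\M z_j^T .
\]
For $\mathcal Q_1$ pressures, $\M z_j$ has entry $1$ at the nodes in $\omega_j$ and $0$ elsewhere.
\end{itemize}

\begin{theorem}\label{thm:corr}
Assume (A1) and (A2). For the explicit choice, assume also (TH) and that $h/s$ is bounded; the constants may then depend on this bound. For either choice there are $c_*,C_*>0$, independent of the mesh sizes and of $\gamma,\delta$, such that
\begin{equation}\label{eq:corr}
\operatorname{Spec}(\mathcal P_{\M N_*}^{-1}\mathcal A_{\M N_*})\setminus\{0\}\subseteq[a_*,1],\qquad a_*=\frac{c_*\nu}{1+c_*\nu},
\end{equation}
and
\begin{equation}\label{eq:block}
\M A_{\M N}\preceq\M A_{\M N_*}\preceq\big(1+C_*\gamma(1+\delta^{-1})\big)\M A_{\M N}.
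\end{equation}
For every consistent right-hand side, including one with a non-zero pressure block, GMRES satisfies
\begin{equation}\label{eq:gmres2}
\|\M r_k\|_{\mathcal H_*^{-1}}\le2\Big(\frac{1-\sqrt{a_*}}{1+\sqrt{a_*}}\Big)^{k-1}\|\M r_0\|_{\mathcal H_*^{-1}},\qquad k\ge1,
\end{equation}
where $\mathcal H_*=\operatorname{diag}(\M A_{\M N_*},\M N_*)$.
\end{theorem}

\begin{proof}
For all vectors $\M x$ and $c$,
\begin{equation}\label{eq:parallel}
\M x^T\M N_*\M x\le(\M x-\M Zc)^T\M N(\M x-\M Zc)+\gamma^{-1}|c|^2 .
\end{equation}
To see this, take $\M y=\M N_*\M x$, write $\M y^T\M x=\M y^T(\M x-\M Zc)+(\M Z^T\M y)^Tc$, and use the Cauchy--Schwarz inequality with~\eqref{eq:Nstar}. By Proposition~\ref{prop:alg} and the Courant--Fischer theorem, \eqref{eq:corr} follows once $\M x^T\M S\M x\ge c_*\nu\,\M x^T\M N_*\M x$ holds on some complement of $\ker\M S$.

\emph{General choice.} The vectors $\M x=\M x_0+\M Zc$ with $\M x_0\in X_0$ form such a complement. By~\eqref{eq:bulk}, \eqref{eq:parallel} and $c_1\nu\le\gamma$,
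\[
\M x^T\M S\M x=\M x_0^T\M S\M x_0+|c|^2\ge c_1\nu\big(\M x_0^T\M N\M x_0+\gamma^{-1}|c|^2\big)\ge c_1\nu\,\M x^T\M N_*\M x .
\]
The columns of $\M A^{-1/2}\M D^T\M Z$ are orthonormal. Hence $\M A_{\M N_*}-\M A_{\M N}=\gamma\M D^T\M Z\M Z^T\M D\preceq\gamma\M A$, which gives~\eqref{eq:block}.

\emph{Explicit choice.} Under (TH), the hyperplane where $\bar q=0$ on $\omega_0$ is a complement of $\ker\M S$. On it, take $c_j=h^{1/2}\bar q_j$ in~\eqref{eq:parallel}. Using~\eqref{eq:chi} and~\eqref{eq:key2}, and then~\eqref{eq:jump} with $h\lesssim s$, we find
\[
\nu\,\M x^T\M N_*\M x\lesssim\Big\|q-\sum_{j=1}^J\bar q_j\chi_{j,h}\Big\|_0^2+\|\mu\|_h^2+h\|\bar q\|_0^2
\lesssim R^2+h\|\bar q\|_0^2\lesssim R^2 .
\]
For~\eqref{eq:block}, let $\xi_j=P_h\n_j$ and $v\in V_h$. Then $\M z_j^T\M Bv=b(v;\chi_{j,h},\xi_j)-\xi_j^T\M Cv$. By~\eqref{eq:kernel}, \eqref{eq:chi} and~\eqref{eq:normal}, the first term has modulus $\lesssim h^{1/2}|v|_1$. Moreover $\xi_j^T\M W\xi_j\lesssim h$. Thus
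\[
h^{-1}(\M z_j^T\M Bv)^2\lesssim|v|_1^2+v^T\M C^T\M W^{-1}\M Cv\le(1+\delta^{-1})\,v^T\M A_{\M N}v .
\]
Multiplying by $\gamma$ and summing over $j$ gives~\eqref{eq:block}.

\emph{GMRES.} Form $\M E$ and $\mathcal T$ with $\M N_*$. The only non-zero block of $(\M I-\mathcal T)(\M I-\mathcal T)^T$ is $\M E\M E^T+(\M I-\M E\M E^T)^2\preceq\M I$, so $\|\M I-\mathcal T\|_2\le1$. For a consistent right-hand side, $(\M I-\mathcal T)\mathcal H_*^{-1/2}\M r_0$ has the form $(0;\M y)$ with $\M y\in\operatorname{Ran}\M E$. On this range the spectrum of $\M E\M E^T$ lies in $[a_*,1]$. The polynomial $(1-t)\psi_{k-1}(t)$, with $a_*$ in place of $a$, gives~\eqref{eq:gmres2}.
\end{proof}

\begin{remark}[Inexact symmetric variant]
The non-zero eigenvalues of $\mathcal H_*^{-1}\mathcal A_{\M N_*}$ are $1$ or of the form $\frac12(1\pm\sqrt{1+4\lambda})$ with $\lambda\in[a_*,1)$. For fixed $\gamma,\delta$ their moduli are bounded above and below. By the Courant--Fischer theorem this persists when the blocks of $\mathcal H_*$ are replaced by spectrally equivalent SPD matrices. MINRES with such a preconditioner thus converges at a mesh-independent rate on consistent systems. By~\eqref{eq:block}, any approximation spectrally equivalent to the original augmented block can be reused.
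\end{remark}

\section{Conclusions}\label{sec:concl}

Under (A1) and (A2), each independent pressure jump across a closed immersed boundary produces one degenerating eigenvalue of the AL-preconditioned Stokes system, and no other non-zero eigenvalue degenerates. A correction of rank at most $J$ removes these outliers. In the balanced Cartesian case they have exact order $h$, the correction is explicit, and GMRES converges at a mesh-independent rate on~\eqref{eq:system} even without it. We have not analyzed the Grad-Div form of the augmentation or flexible GMRES with inner iterations, and we have not tested the corrected preconditioner numerically.

\appendix

\section{Appendix: Fortin operators}\label{app:fortin}

\begin{proof}[Proof of Lemma~\ref{lem:fortin}]
We use the trace inequality $\|e\|_{0,\Gamma}^2\lesssim\|e\|_{L^2(\mathbb R^d)}\|e\|_{H^1(\mathbb R^d)}$. Applied to a scaled extension of $e|_T$, it gives, for a cell $T$ of diameter $h_T$,
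\begin{equation}\label{eq:trace}
h_T^{-1}\|e\|_{0,\Gamma\cap T}^2\lesssim h_T^{-2}\|e\|_{0,T}^2+|e|_{1,T}^2 .
\end{equation}

(a) Let $\Pi v$ minimize $|v-v_h|_1$ among the $v_h\in V_h$ with $(q,\dv(v-v_h))=0$ for all $q\in Q_h$. This is the Stokes projection, and inf-sup stability gives $|\Pi v|_1\lesssim|v|_1$. The Stokes problem on a convex polytope is $H^2\times H^1$ regular~\cite{KO,Dauge}. The Aubin--Nitsche argument~\cite{GR} therefore gives $\|v-\Pi v\|_0\lesssim h_\Omega|v|_1$. By the trace inequality, $\|v-\Pi v\|_{0,\Gamma}^2\lesssim h_\Omega|v|_1^2$.

(b) We follow the argument of Bercovier and Pironneau~\cite{BP}. On a cell $T$, let $t_1,\dots,t_d$ be the edge vectors and $\hat x\in[0,1]^d$ the reference coordinates. For $q\in Q_h$ put
\[
\tilde z|_T=\sum_i\hat x_i(1-\hat x_i)(t_i\cdot\nabla q)\,t_i .
\]
The function $t_i\cdot\nabla q$ is multilinear and independent of $\hat x_i$, so $\tilde z|_T\in[\mathcal Q_2]^d$. On a face, $\tilde z$ depends only on that face and on the trace of $q$, so $\tilde z$ is continuous. Let $z\in V_h$ be obtained by setting its nodal values on $\partial\Omega$ to zero.

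The product $z\cdot\nabla q$ has degree at most three in each $\hat x_i$, so the tensor Simpson rule integrates it exactly. Its value at a node is zero on $\partial\Omega$ and $\sum_i\hat x_i(1-\hat x_i)(t_i\cdot\nabla q)^2$ otherwise. Place an interior vertex of $T$ at $\hat x=0$. Then the nodes in $\{0,\frac12\}^d$ are interior, and those with $\hat x_i=\frac12$ determine $t_i\cdot\nabla q$. By scaling,
\[
(z,\nabla q)\gtrsim\sum_Th_T^2\|\nabla q\|_{0,T}^2\gtrsim\sum_Th_T^{-2}\|z\|_{0,T}^2 .
\]
By duality there is a linear map $Y:[L^2(\Omega)]^d\to V_h$, bounded in the norm $(\sum_Th_T^{-2}\|\cdot\|_{0,T}^2)^{1/2}$, with $(Ye,\nabla q)=(e,\nabla q)$ for all $q\in Q_h$.

Let $I_h$ be the Scott--Zhang operator~\cite{SZ}, and set $\Pi v=I_hv+Y(v-I_hv)$. Then $(q,\dv(v-\Pi v))=0$ for all $q\in Q_h$. The approximation and stability properties of $I_h$ and the inverse inequality give
\[
\sum_T\big(h_T^{-2}\|v-\Pi v\|_{0,T}^2+|v-\Pi v|_{1,T}^2\big)\lesssim|v|_1^2 .
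\]
Now (A1) follows from~\eqref{eq:trace}, since $s_K\ge h_T$ whenever $T$ meets $K$.
\end{proof}

\section{Appendix: Inverse estimate}\label{app:inv}

For $\xi=0$, estimates of this kind on non-quasi-uniform meshes are known~\cite{DFGHS}. The usual bubble function argument also gives the version we need.

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Let $x_K$ maximize $|\mu|$ on $F_K([\frac14,\frac34]^{d-1})$, and put $\mu_K=\mu(x_K)$. By equivalence of norms on $\mathcal Q_1$,
\[
\|\mu\|_{0,K}^2\simeq h_K^{d-1}|\mu_K|^2,\qquad \operatorname{Lip}(\mu|_K)\lesssim h_K^{-1}|\mu_K| .
\]
Hence there is a mesh-independent $\theta>0$ with the following properties. The ball $B(x_K,2\theta h_K)$ lies in $\Omega$ and meets no other facet, and $\mu\cdot\mu_K\ge\frac12|\mu_K|^2$ on its intersection with $K$. The balls $B(x_K,\theta h_K)$ are then pairwise disjoint. Define
\[
v(x)=\sum_Kh_K\mu_K\max\Big\{0,\,1-\frac{|x-x_K|}{\theta h_K}\Big\}\in V .
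\]
By scaling,
\[
\langle\mu,v\rangle\gtrsim\sum_Kh_K^d|\mu_K|^2\simeq\|\mu\|_h^2,\qquad
|v|_1^2+\sum_Kh_K^{-1}\|v\|_{0,K}^2\lesssim\|\mu\|_h^2 .
\]
Therefore $\|\mu\|_h^2\lesssim\langle\mu-\xi,v\rangle+\langle\xi,v\rangle\lesssim(\|\mu-\xi\|_*+\|\xi\|_h)\,\|\mu\|_h$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AL} O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986).

\bibitem{Bab} I. Babu\v{s}ka, The finite element method with Lagrangian multipliers, \emph{Numer. Math.} 20 (1973).

\bibitem{BFHM} M. Benzi, M. Feder, L. Heltai and F. Mugnaioni, Scalable augmented Lagrangian preconditioners for fictitious domain problems, \emph{Comput. Methods Appl. Mech. Engrg.} 450 (2026); arXiv:2504.11339. Statement numbers refer to the arXiv text.

\bibitem{BFHM2} M. Benzi, M. Feder, L. Heltai and F. Mugnaioni, Augmented Lagrangian preconditioners for fictitious domain formulations of elliptic interface problems, arXiv:2603.12993 (2026).

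\bibitem{BFHM3} M. Benzi, M. Feder, L. Heltai and F. Mugnaioni, A unified variational framework for augmented Lagrangian preconditioning of saddle point systems: applications to mixed-dimensional and fictitious domain methods, arXiv:2610.30357 (2026).

\bibitem{BO06} M. Benzi and M. A. Olshanskii, An augmented Lagrangian-based approach to the Oseen problem, \emph{SIAM J. Sci. Comput.} 28 (2006).

\bibitem{BO11} M. Benzi and M. A. Olshanskii, Field-of-values convergence analysis of augmented Lagrangian preconditioners for the linearized Navier--Stokes problem, \emph{SIAM J. Numer. Anal.} 49 (2011).

\bibitem{BP} M. Bercovier and O. Pironneau, Error estimates for finite element method solution of the Stokes problem in the primitive variables, \emph{Numer. Math.} 33 (1979).

\bibitem{BG} D. Boffi and L. Gastaldi, A fictitious domain approach with Lagrange multiplier for fluid-structure interactions, \emph{Numer. Math.} 135 (2017).

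\bibitem{Corti} D. C. Corti, G. Delay, M. A. Fern\'andez, F. Vergnet and M. Vidrascu, Low-order fictitious domain method with enhanced mass conservation for an interface Stokes problem, \emph{ESAIM Math. Model. Numer. Anal.} 58 (2024).

\bibitem{DFGHS} W. Dahmen, B. Faermann, I. G. Graham, W. Hackbusch and S. A. Sauter, Inverse inequalities on non-quasi-uniform meshes and application to the mortar element method, \emph{Math. Comp.} 73 (2004).

\bibitem{Dauge} M. Dauge, Stationary Stokes and Navier--Stokes systems on two- or three-dimensional domains with corners. Part I, \emph{SIAM J. Math. Anal.} 20 (1989).

\bibitem{Feder} M. Feder, Operator preconditioning for fictitious domain discretizations of elliptic interface problems, arXiv:2611.38685 (2026).

\bibitem{GG} V. Girault and R. Glowinski, Error analysis of a fictitious domain method applied to a Dirichlet problem, \emph{Japan J. Indust. Appl. Math.} 12 (1995).

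\bibitem{GR} V. Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.

\bibitem{GPS} A. Greenbaum, V. Pt\'ak and Z. Strako\v{s}, Any nonincreasing convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996).

\bibitem{Hanke} M. Hanke, \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}, Longman, 1995.

\bibitem{KO} R. B. Kellogg and J. E. Osborn, A regularity result for the Stokes problem in a convex polygon, \emph{J. Funct. Anal.} 21 (1976).

\bibitem{Lad} O. A. Ladyzhenskaya, \emph{The Mathematical Theory of Viscous Incompressible Flow}, 2nd ed., Gordon and Breach, 1969.

\bibitem{Nic} R. A. Nicolaides, Deflation of conjugate gradients with applications to boundary value problems, \emph{SIAM J. Numer. Anal.} 24 (1987).

\bibitem{OS} M. A. Olshanskii and V. Simoncini, Acquired clustering properties and solution of certain saddle point systems, \emph{SIAM J. Matrix Anal. Appl.} 31 (2010).

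\bibitem{SZ} L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990).

\bibitem{VSM} C. Vuik, A. Segal and J. A. Meijerink, An efficient preconditioned CG method for the solution of a class of layered problems with extreme contrasts in the coefficients, \emph{J. Comput. Phys.} 152 (1999).

\end{thebibliography}
\end{document}
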